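\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\id}{\mathds{1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\derv}{\mathsf{derv}}

\begin{document}

\title[Exactly Optimal Cooling is Undecidable]{Exactly Optimal Cooling of Markovian Systems with Unitary Control is Undecidable}
\author{Claude}
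\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimal cooling of a Markovian qubit with fast unitary control has been solved for every Lindblad equation.
The best protocol results from a pointwise maximization, and from the maximally mixed state it never surpasses the purest stabilizable state.
Measuring purity by the largest eigenvalue, we show that this solution has no counterpart for general $n$-level systems:
(i) already a qutrit may be coolable beyond its purest stabilizable state,
(ii) for each fixed $n\geq92$ it is undecidable whether a given $n$-level system with rational rates is, and
(iii) for one fixed finite-dimensional Lindblad equation it is undecidable, given the initial state, whether applying no control is time-optimal, even over an arbitrarily short time.
Both undecidability results rest on a simulation of switched linear systems which is exact against all control Hamiltonians.
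They concern exact optimality only, as the best purity at a given time can always be approximated.
\end{abstract}

\maketitle

\section{Introduction}

Most quantum information protocols begin with the preparation of a nearly pure state.
Unitary controls cannot do this on their own, but they determine how the noise acts on the spectrum of the state.
If the controls are fast and the noise is Markovian, cooling becomes a control problem for the eigenvalues alone~\cite{MEDS25}.
Malvetti~\cite{Mal24a} solved this problem for a qubit with an arbitrary Lindblad equation.
There a protocol is time-optimal exactly when it maximizes the derivative of the larger eigenvalue at each instant, and the limit of cooling is set by the purest state which can be stabilized.
Both facts turn a question about all controls into finite-dimensional geometry, and only a final integration is left to numerics.
We ask how far such a solution can be extended in the number of levels.

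Beyond the qubit, exact optimal protocols are known for particular systems, such as the $\Lambda$-system~\cite{STK04}, its inverted version and a pair of spins~\cite{Mal24b}.
Whether a pure state can be approached at all is settled in every dimension by an algebraic criterion~\cite{MEDS25}.
Stabilizable and reachable sets of a qutrit controlled by permutations were studied in~\cite{EMDS23}, and an advantage of transient over steady-state cooling was observed in a different model in~\cite{WVSJ13}.
Undecidability has been proved for quantum control with a prescribed finite set of operations~\cite{BP20}, and for reachability in unbounded time~\cite{OPSW19} and stability~\cite{Stab26} of switched linear systems.
None of these three results applies to fast unitary control, where the controller cannot be confined to a list of operations and only the noise may be designed.

We measure purity by the largest eigenvalue and obtain three results.
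First, there is a qutrit which can be cooled from the maximally mixed state beyond all of its stabilizable states (Proposition~\ref{prop:qutrit}).
Second, for each fixed $n\geq92$, and thus for seven qubits, no algorithm decides whether a given $n$-level system with rational rates has this property (Theorem~\ref{thm:purest}).
Third, there is a single system, of large but finite dimension, for which no algorithm decides from the initial state whether free evolution is a time-optimal cooling protocol (Theorem~\ref{thm:time}).
The last result needs no long times, since the answer is the same on every time interval.

The main tool is a Lindblad equation whose optimal cooling problem is exactly a prescribed switched linear system (Theorem~\ref{thm:simulation}).
Each mode is assigned its own block of levels, and spreading the state over several blocks is made to cost more than it can gain.
Our results are statements about exact optimality.
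The gains in the examples are very small, and the optimal purity at a given time can always be computed to any prescribed accuracy (Proposition~\ref{prop:approx}).

\subsection*{Outline}

Section~\ref{sec:systems} defines the control systems and the cooling tasks.
The simulation of switched systems is constructed in Section~\ref{sec:simulation}.
It is applied to the purest reachable state in Section~\ref{sec:purest} and to time-optimal controls in Section~\ref{sec:time}.
Appendix~\ref{app:qutrit} treats the qutrit, and Appendix~\ref{app:approx} proves the approximation result.

\section{Control systems} \label{sec:systems}

We follow the conventions of~\cite{Mal24a,MEDS25}.
Inequalities between real vectors are meant entrywise, and $\one$ is the vector of ones.
For real vectors and matrices, $\|\cdot\|$ denotes the maximum norm and the operator norm it induces.

\subsection{Full and reduced control systems}

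Let $-L$ be a Lindblad generator on $\mathbb C^n$.
The \emph{full control system} is
\begin{align} \label{eq:full} \tag{$\mathsf F$}
\dot\rho(t)=-\iu[H(t),\rho(t)]-L(\rho(t)),\qquad \rho(0)=\rho_0,
\end{align}
where $H$ is any locally integrable path of Hermitian matrices.
The choice $H=0$ is called \emph{free evolution}.
A \emph{pulse protocol} is free evolution interrupted by finitely many instantaneous unitary conjugations.
Its final state is a limit of final states of~\eqref{eq:full}.
All upper bounds below hold for arbitrary $H$ and all lower bounds use pulse protocols.
Hence nothing changes if $H$ is restricted to the span of control Hamiltonians which generate $\mathfrak{su}(n)$.

For a probability vector $\lambda\in\R^n$ and a unitary $U$, let $-L_U\lambda$ be the diagonal of the matrix $-U^*L(U\diag(\lambda)U^*)U$.
The \emph{reduced control system} is
\begin{align*}
\dot\lambda\in\derv(\lambda)=\{-L_U\lambda: U\text{ unitary}\}.
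\end{align*}

All of our examples are of one simple type.
Let $\Gamma$ be a column-stochastic $n\times n$ matrix with rational entries.
Take the Lindblad terms $\sqrt{\Gamma_{ab}}\,|a\rangle\langle b|$ for all $a,b$ and no Hamiltonian part.
Then
\begin{align} \label{eq:stochastic}
-L(\rho)=\Phi(\rho)-\rho,\qquad \Phi(\rho)=\sum_{a,b}\Gamma_{ab}\,\rho_{bb}\,|a\rangle\langle a|,
\end{align}
and we call $-L$ a \emph{stochastic generator}.
It describes jumps between the levels together with dephasing, and it keeps diagonal states diagonal.
In terms of the doubly stochastic matrix $\Theta_{ai}=|U_{ai}|^2$ one has
\begin{align} \label{eq:induced}
-L_U\lambda=\Theta^\top\Gamma\,\Theta\lambda-\lambda.
\end{align}

\subsection{Control tasks}

Let $\Lambda(\rho_0,T)$ be the supremum of the largest eigenvalue of $\rho(T)$ over all solutions of~\eqref{eq:full}.
The \emph{minimal time} needed to cool $\rho_0$ to the value $p$ is $\inf\{T:\Lambda(\rho_0,T)\geq p\}$.
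The \emph{purest reachable value} is
$$\lambda^\infty=\sup_{T\geq0}\Lambda(\id/n,T).$$
A probability vector $\lambda$ is \emph{stabilizable} if $0$ lies in the convex hull of $\derv(\lambda)$, and \emph{strongly stabilizable} if $0\in\derv(\lambda)$.
The spectrum of any state which is kept fixed by a constant control Hamiltonian is strongly stabilizable.
The \emph{purest stabilizable value} $\lambda^\star$ is the largest entry occurring in a stabilizable vector.
The stabilizable vectors form a compact semialgebraic set.
Thus, by the Tarski--Seidenberg theorem, $\lambda^\star$ is an algebraic number which can be computed exactly whenever $L$ has rational matrix elements.

For a qubit, $T\mapsto\Lambda(\rho_0,T)$ solves $\dot\Lambda=\mu(\Lambda)$, where $\mu$ is the optimal derivative function of~\cite[Sec.~3, 4]{Mal24a}.
If $-L$ is non-unital, then $\mu$ is strictly decreasing with root $\lambda^\star$, and so $\lambda^\infty=\lambda^\star$.
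If $-L$ is unital, then $\lambda^\infty=1/2$.
Hence every qubit satisfies $\lambda^\infty\leq\lambda^\star$.
One additional level is enough to break this bound.

\begin{proposition} \label{prop:qutrit}
There is a stochastic generator on $\mathbb C^3$ with $\lambda^\infty>\lambda^\star$.
\end{proposition}

\noindent On the other hand, a numerical treatment is possible in principle in every dimension.

\begin{proposition} \label{prop:approx}
There is an algorithm which, given a Lindblad generator $-L$ and a state $\rho_0$ with rational matrix elements, and rational numbers $T,\eta>0$, computes $\Lambda(\rho_0,T)$ up to an error $\eta$.
\end{proposition}

\noindent The proofs are given in Appendices~\ref{app:qutrit} and~\ref{app:approx}.

\section{Simulation of switched systems} \label{sec:simulation}

Consider $m$ \emph{modes} $(A_j,b_j)\in\Q^{d,d}\times\Q^d$ and the \emph{switched system}
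\begin{align} \label{eq:switched} \tag{$\mathsf S$}
\dot\xi(t)=A_{j(t)}\xi(t)+b_{j(t)}-\xi(t),
\end{align}
where the \emph{signal} $j(\cdot)$ is any measurable function with values in $\{1,\ldots,m\}$.
Put $k=d+1$ and $s=\frac{2}{k(k+1)}$.
We call~\eqref{eq:switched} \emph{admissible} if all $A_j$ have non-negative entries, $b_1=0$, and
\begin{align} \label{eq:small}
\|A_j\|+\|b_j\|\leq s/4\qquad\text{for all }j.
\end{align}
The vectors $b_j$ and $\xi$ may have entries of both signs.
In Section~\ref{sec:time} this will allow us to treat matrices with negative entries as well.

\subsection{Construction of the generator}

Let~\eqref{eq:switched} be admissible and define the probability vector $\sigma=s\,(k,k-1,\ldots,1)^\top$.
We use the partial sum and difference maps
\begin{align*}
S:\R^k\to\R^d,\quad (Sv)_r=v_1+\dots+v_r,\qquad
\partial:\R^d\to\R^k,\quad(\partial\xi)_i=\xi_i-\xi_{i-1},
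\end{align*}
with $\xi_0=\xi_k=0$, so that $S\partial=\id$.
If $\|\xi\|\leq s/4$, then $\sigma+\partial\xi$ is a probability vector with non-increasing entries.
For any probability vector $v\in\R^k$ we have $\|S(v-\sigma)\|\leq1$.
By~\eqref{eq:small} it follows that
\begin{align} \label{eq:block}
G_jv=\sigma+\partial\big(A_jS(v-\sigma)+b_j\big)
\end{align}
is a probability vector with non-increasing entries.
Being affine in $v$, this formula defines a rational column-stochastic matrix $G_j$.
Hiding a general matrix in a small perturbation of a stochastic one is an idea from automata theory~\cite{Tur69}.
Since $A_j$ is non-negative, $G_j$ is monotone in the sense of~\cite{KK77}.

Fix any $n\geq mk+1$.
We divide the first $mk$ levels into $m$ \emph{blocks} of size $k$ and call the remaining levels \emph{drains}.
On the blocks, let $\Gamma$ act as $G_1\oplus\dots\oplus G_m$.
For each drain, let the column of $\Gamma$ be a copy of the column belonging to the last level of the first block.
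Thus the drains empty into the first block and receive nothing.
For the rest of this section $-L$ is the corresponding stochastic generator.

For a Hermitian matrix or a real vector, let $E_r$ denote the sum of its $r$ largest eigenvalues or entries, with $E_0=0$.
By Ky Fan's maximum principle~\cite{Bha97}, $E_r$ is convex and unitarily invariant, and $E_r(\rho)$ is at least the sum of any $r$ diagonal entries of $\rho$.
To each state $\rho$ we associate the vector $x(\rho)\in\R^d$ given by
$$x(\rho)_r=E_r(\rho)-E_r(\sigma).$$
In particular the largest eigenvalue of $\rho$ is $\sigma_1+x(\rho)_1$.
The following lemma shows that every orientation of the state is dominated by one of the modes.

\begin{lemma} \label{lemma:domination}
For every state $\rho$ there is an index $j$, depending measurably on $\rho$, such that
$$x(\Phi(\rho))\leq A_j\,x(\rho)+b_j.$$
\end{lemma}

\begin{proof}
In the diagonal of $\rho$, add the populations of the drains to the last level of the first block.
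Write the resulting part in block $l$ as $p_lv_l$, with a probability vector $v_l$ and $\sum_lp_l=1$.
Then $\Phi(\rho)$ is diagonal, equals $p_lG_lv_l$ on block $l$, and vanishes on the drains.
Let $j$ be the least index for which $p_j$ is maximal, and put $\eta=1-p_j$.

Fix $1\leq r\leq d$. We claim that
\begin{align} \label{eq:splitting}
E_r(\Phi(\rho))\leq E_r(G_jv_j)-\eta s/4.
\end{align}
There are integers $r_l\geq0$ with sum $r$ such that $E_r(\Phi(\rho))=\sum_lp_lE_{r_l}(G_lv_l)$.
By~\eqref{eq:small} and~\eqref{eq:block} we have $|E_i(G_lv_l)-E_i(\sigma)|\leq s/4$ for all $l$ and all $i\leq d$.
Moreover $E_r(\sigma)\geq\sigma_r\geq2s$.
We distinguish three cases.
\begin{itemize}
\item If $r_j=r$, then $E_r(\Phi(\rho))=(1-\eta)E_r(G_jv_j)$, and~\eqref{eq:splitting} follows from $E_r(G_jv_j)\geq s/4$.
\item If $r_l=r$ for some $l\neq j$, then $p_l\leq1/2$, and so $E_r(\Phi(\rho))\leq\frac12(E_r(\sigma)+s/4)\leq E_r(\sigma)-s/2$.
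\item If all $r_l<r$, then $E_r(\Phi(\rho))\leq E_{r-1}(\sigma)+s/4\leq E_r(\sigma)-s/2$.
\end{itemize}
In the last two cases~\eqref{eq:splitting} follows from $E_r(\sigma)-s/2\leq E_r(G_jv_j)-s/4$.

The first $d$ entries of $p_jv_j$ are diagonal entries of $\rho$.
Hence $E_r(\rho)\geq p_j(Sv_j)_r\geq(Sv_j)_r-\eta$ for all $r\leq d$, that is, $S(v_j-\sigma)\leq x(\rho)+\eta\one$.
Since $A_j$ is non-negative with $\|A_j\|\leq s/4$, we find
$$E_r(G_jv_j)-E_r(\sigma)=\big(A_jS(v_j-\sigma)+b_j\big)_r\leq\big(A_jx(\rho)+b_j\big)_r+\eta s/4.$$
Together with~\eqref{eq:splitting} this proves the lemma.
\end{proof}

\subsection{Optimal solution}

We now integrate this bound.
The argument is a comparison principle in the spirit of the majorization theorem~\cite[Thm.~7.1]{Mal24b}.

\begin{lemma} \label{lemma:comparison}
Let $\rho(t)$ solve~\eqref{eq:full} and let $\xi^0\geq x(\rho_0)$.
Then~\eqref{eq:switched} has a solution with $\xi(0)=\xi^0$ and $\xi(t)\geq x(\rho(t))$ for all $t$.
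\end{lemma}

\begin{proof}
Let $\dot W=-\iu HW$ with $W(0)=\id$.
By~\eqref{eq:stochastic},
$$W(t)^*\rho(t)W(t)=e^{-t}\rho_0+\int_0^te^{-(t-\tau)}\,W(\tau)^*\Phi(\rho(\tau))W(\tau)\,d\tau.$$
The right-hand side is a convex combination of states.
Let $j(\tau)$ be the index which Lemma~\ref{lemma:domination} assigns to $\rho(\tau)$.
Convexity and unitary invariance of the $E_r$ give
$$e^tx(\rho(t))\leq x(\rho_0)+\int_0^te^\tau\big(A_{j(\tau)}x(\rho(\tau))+b_{j(\tau)}\big)\,d\tau.$$
Let $\xi$ solve~\eqref{eq:switched} with this signal and $\xi(0)=\xi^0$.
Then $g(t)=e^t(x(\rho(t))-\xi(t))$ satisfies $g(t)\leq\int_0^tA_{j(\tau)}g(\tau)\,d\tau$.
As the $A_j$ are non-negative and have norm at most one, the positive part of $g$ satisfies $\|g^+(t)\|\leq\int_0^t\|g^+(\tau)\|\,d\tau$.
By Gr\"onwall's inequality it vanishes.
\end{proof}

\begin{theorem} \label{thm:simulation}
Let~\eqref{eq:switched} be admissible and let $n\geq m(d+1)+1$.
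The stochastic generator constructed above has the following properties.
\begin{enumerate}[(i)]
\item \label{it:finite} If $\rho_0$ has rank at most $d+1$, then $\Lambda(\rho_0,T)=\sigma_1+\sup\xi_1(T)$, where the supremum is over all solutions of~\eqref{eq:switched} with $\xi(0)=x(\rho_0)$.
\item \label{it:infinite} $\lambda^\infty=\sigma_1+\sup\xi_1(T)$, where the supremum is over all $T\geq0$ and all solutions of~\eqref{eq:switched} with $\xi(0)=0$.
\item \label{it:steady} $\lambda^\star=\sigma_1+\max\big((\id-\bar A)^{-1}\bar b\big)_1$, where the maximum is over all convex combinations $(\bar A,\bar b)$ of the modes.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{it:finite}: The upper bound is Lemma~\ref{lemma:comparison}.
For the lower bound, note that a diagonal state supported on block $j$ stays there under free evolution, and that its population vector obeys $\dot v=G_jv-v$.
By~\eqref{eq:block}, the vector $\xi=S(v-\sigma)$ then solves~\eqref{eq:switched} in mode $j$, and the largest eigenvalue is at least $v_1=\sigma_1+\xi_1$.
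A first pulse places the $k$ largest eigenvalues of $\rho_0$, in non-increasing order, in any desired block.
Further pulses move the populations from block to block.
This realizes every piecewise constant signal, and such signals approximate every measurable one in $L^1$.

\ref{it:infinite}: Since $x(\id/n)\leq0$, the upper bound is Lemma~\ref{lemma:comparison} with $\xi^0=0$.
For the lower bound let $\rho_\sigma=\diag(\sigma,0,\ldots,0)$.
All protocols are contractions in trace norm, so by~\ref{it:finite} it suffices to approach $\rho_\sigma$ from $\id/n$.
Given a diagonal state, swap the largest population outside the first block into a drain and wait for one unit of time.
Since nothing leaves the first block, this multiplies the total population outside of it by at most $1-(1-e^{-1})/n$.
By repetition we come arbitrarily close to a diagonal state supported on the first block.
Such a state converges to $\rho_\sigma$ under free evolution, because $b_1=0$ and $\|A_1\|<1$.

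\ref{it:steady}: Let $\lambda$ be stabilizable and put $x=x(\diag\lambda)$.
By~\eqref{eq:stochastic}, $\lambda$ is a convex combination of diagonals of matrices $U^*\Phi(U\diag(\lambda)U^*)U$.
Ky Fan's principle and Lemma~\ref{lemma:domination} yield $x\leq\bar Ax+\bar b$ for some convex combination of the modes.
The matrix $(\id-\bar A)^{-1}=\sum_{l\geq0}\bar A^l$ is non-negative, and so $x\leq(\id-\bar A)^{-1}\bar b$.

Conversely, let $t_1,\ldots,t_m$ be convex weights and let $v$ be a probability vector fixed by $\sum_jt_jG_j$.
Put $\lambda=(v,0,\ldots,0)$.
A permutation which moves $v$ to block $j$ induces the derivative $(G_jv-v,0,\ldots,0)$, and hence $\lambda$ is stabilizable.
By~\eqref{eq:block} we have $S(v-\sigma)=(\id-\bar A)^{-1}\bar b$ for these weights.
\end{proof}

\begin{example}
Let $d=m=2$ and $\epsilon=1/24$, and take $A_1=\big(\begin{smallmatrix}0&\epsilon\\0&0\end{smallmatrix}\big)$, $b_1=0$, $A_2=0$ and $b_2=(0,\epsilon)^\top$.
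The steady states satisfy $\xi_1=\epsilon^2t_1t_2$, with maximum $\epsilon^2/4$.
For a general signal, let $\phi(\tau)$ be the time spent in mode $1$ during $[T-\tau,T]$.
Starting from $\xi(0)=0$ and integrating by parts we get
$$\frac{\xi_1(T)}{\epsilon^2}=\int_0^Te^{-\tau}(1-\phi')\,\phi\,d\tau\leq\int_0^Te^{-\tau}\big(\phi-\tfrac12\phi^2\big)\,d\tau.$$
As $0\leq\phi(\tau)\leq\tau$, the last integrand is largest, and non-negative, for $\phi(\tau)=\min(\tau,1)$.
For this choice both integrals tend to $1/e$ as $T\to\infty$.
We obtain a seven-level system with rational rates and
$$\lambda^\star=\frac12+\frac1{576\cdot4},\qquad\lambda^\infty=\frac12+\frac1{576\,e}.$$
So $\lambda^\infty$, unlike $\lambda^\star$, can be transcendental.
\end{example}

\section{Purest reachable state} \label{sec:purest}

We now compare $\lambda^\infty$ and $\lambda^\star$ in general.
An instance of the \emph{Post correspondence problem} consists of pairs $(g_a,h_a)$ of words over the alphabet $\{1,2\}$.
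A \emph{solution} is a non-empty sequence $a_1,\ldots,a_l$ with $g_{a_1}\cdots g_{a_l}=h_{a_1}\cdots h_{a_l}$.
The existence of a solution is undecidable for instances with five pairs~\cite{Nea15}.
This remains true for the instances which have no solution of length one, as the others are easily recognized.

\begin{theorem} \label{thm:purest}
Fix $n\geq92$.
No algorithm decides, given a stochastic generator on $\mathbb C^n$, whether $\lambda^\infty>\lambda^\star$.
This holds even for generators with $\lambda^\star=1/7$ for which this value is attained by a fixed point of the free evolution.
\end{theorem}

\begin{proof}
Take an instance with five pairs and no solution of length one.
We encode it in matrices in the standard way, cf.~\cite{Pat70,BC03}.
Let $\langle g\rangle$ be the integer with ternary digits $g$.
This is an injective function of the word $g$.
Appending $g_a$ and $h_a$ to words with values $p$ and $q$ gives the values $p'=3^{|g_a|}p+\langle g_a\rangle$ and $q'=3^{|h_a|}q+\langle h_a\rangle$.
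Hence the row vector $\psi(p,q)=(1,p,q,p^2,pq,q^2)$ satisfies $\psi(p',q')=\psi(p,q)N_a$ for a $6\times6$ matrix $N_a$ with non-negative integer entries.
With $c=(1,0,0,-2,4,-2)^\top$ we obtain
\begin{align} \label{eq:word}
(N_{a_1}\cdots N_{a_l}c)_1=1-2\big(\langle g_{a_1}\cdots g_{a_l}\rangle-\langle h_{a_1}\cdots h_{a_l}\rangle\big)^2.
\end{align}
For $l\geq1$ this equals $1$ if $a_1,\ldots,a_l$ is a solution, and it is at most $-1$ otherwise.

Let $d=12$, so that $s=1/91$ and $\sigma_1=1/7$.
Put $M=\max_a\|N_a\|\geq1$ and $\epsilon=s/(16M)$.
We write $\xi=(y,z)\in\R^6\times\R^6$ and define seven modes by
\begin{align*}
A_a=\epsilon\begin{pmatrix}0&N_a\\0&0\end{pmatrix}\quad(a\leq5),\qquad
A_6=\epsilon\begin{pmatrix}0&0\\\id&0\end{pmatrix},\qquad
A_7=0,\qquad
b_7=\epsilon\begin{pmatrix}0\\c\end{pmatrix},
\end{align*}
and $b_1=\dots=b_6=0$.
This system is admissible.
Since $7\cdot13+1=92$, Theorem~\ref{thm:simulation} provides a stochastic generator on $\mathbb C^n$, which is computable from the instance.

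We first determine $\lambda^\star$.
For convex weights $t_1,\ldots,t_7$ put $t=\sum_{a\leq5}t_a$ and $\bar N=\sum_{a\leq5}t_aN_a$.
The steady state solves $y=\epsilon\bar Nz$ and $z=\epsilon t_6y+\epsilon t_7c$, and so
$$y_1=\epsilon^2t_7\sum_{l\geq1}(\epsilon^2t_6)^{l-1}(\bar N^lc)_1.$$
There is no solution of length one, so by~\eqref{eq:word} the first term of the sum is at most $-t$.
The remaining terms add up to at most $4t\sum_{l\geq2}(\epsilon M)^{2l-2}\leq t$.
Thus $y_1\leq0$, and Theorem~\ref{thm:simulation}~\ref{it:steady} gives $\lambda^\star=1/7$.
This value is attained by the fixed point $\diag(\sigma,0,\ldots,0)$.

Next suppose that the instance has no solution.
Any solution of~\eqref{eq:switched} with $\xi(0)=0$ satisfies
$$\xi(T)=\int_0^Te^{-(T-\tau)}X(T,\tau)\,b_{j(\tau)}\,d\tau,$$
where $X$ is the propagator of $\dot X=A_{j(t)}X$.
The Dyson series expresses $X(T,\tau)$ as a combination of products of the $A_j$ with non-negative coefficients.
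Applied to $b_7$, such a product has $y$-component zero unless it is of the form $A_{a_1}A_6A_{a_2}\cdots A_6A_{a_l}$ with $l\geq1$ and all $a_i\leq5$.
In that case the first entry of the result is $\epsilon^{2l}$ times~\eqref{eq:word}, which is negative.
Hence $\xi_1(T)\leq0$, and $\lambda^\infty=1/7$ by Theorem~\ref{thm:simulation}~\ref{it:infinite}.

Finally suppose that $a_1,\ldots,a_l$ is a solution.
Use mode $7$ for one unit of time, and then each of the modes $a_l,6,a_{l-1},\ldots,6,a_1$ for a time $\tau$.
Since $A_j^2=0$ for all $j$, we arrive at
$$(1-e^{-1})\,e^{-(2l-1)\tau}\,(\id+\tau A_{a_1})(\id+\tau A_6)\cdots(\id+\tau A_6)(\id+\tau A_{a_l})\,b_7.$$
Up to the positive prefactor, the first entry is a polynomial in $\tau$ with leading term $\epsilon^{2l}\tau^{2l-1}$.
It is positive for large $\tau$, and so $\lambda^\infty>1/7$.
\end{proof}

\section{Time-optimal controls} \label{sec:time}

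The protocols of the previous section take a long time, and the generator varies with the instance.
Neither is needed to make time-optimality undecidable.
By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat93} there is a polynomial $P\in\Z[a,z_1,\ldots,z_\nu]$ such that the set
$$K=\{a\in\N: P(a,z)=0\text{ for some }z\in\Z^\nu\}$$
is undecidable.
We fix such a polynomial and denote its degree by $D$.

\begin{theorem} \label{thm:time}
There are a dimension $n$, a stochastic generator on $\mathbb C^n$, a rational number $\sigma_1$, and computable sequences of rational diagonal states $\rho_a$ and rational numbers $\delta_a>0$ with the following properties.
Under free evolution from $\rho_a$ the largest eigenvalue is $\ell_a(t)=\sigma_1-\delta_ae^{-t}$, and
\begin{enumerate}[(i)]
\item if $a\notin K$, then $\Lambda(\rho_a,T)=\ell_a(T)$ for all $T>0$,
\item if $a\in K$, then $\Lambda(\rho_a,T)>\ell_a(T)$ for all $T>0$.
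\end{enumerate}
For every $T>0$, the minimal time needed to cool $\rho_a$ to the value $\ell_a(T)$ equals $T$ if $a\notin K$, and it is smaller if $a\in K$.
Hence no algorithm decides, given $a$, whether free evolution is time-optimal.
\end{theorem}

\noindent For instance, the choice $T=\log2$ gives the rational target value $\sigma_1-\delta_a/2$.

\subsection{Integers from short trajectories}

We need to represent arbitrarily large integers by bounded controls on a short interval.
For this we use the spectrum of the Legendre operator $\mathcal Ay=-(t(T-t)y')'$ on $[0,T]$.
Its eigenfunctions are the shifted Legendre polynomials, which form an orthogonal basis of $L^2([0,T])$.
The set of eigenvalues is $\Pi=\{l(l+1):l=0,1,\ldots\}$, regardless of $T$.
For a real function $y\in C^2([0,T])$ define the \emph{moments}
$$M_0(y)=\int_0^Ty^2\,dt,\qquad M_1(y)=\int_0^Ty\,\mathcal Ay\,dt,\qquad M_2(y)=\int_0^T(\mathcal Ay)^2\,dt.$$
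The penalty term in the following proof is modelled on Richardson's~\cite{Ric68}, with a variance in place of the sine function.
Hatami and Norine~\cite{HN11} similarly extract integers from the extremal cases of an inequality between graph densities.

\begin{lemma} \label{lemma:moments}
From $a$ one can compute a rational polynomial $F_a$ in $6\nu$ variables, with $F_a(0)=0$ and of degree bounded independently of $a$, such that the following holds for all $T>0$.
Write $F_a[y]$ for the value of $F_a$ at the moments of $y=(y_1,\ldots,y_{2\nu})$.
\begin{enumerate}[(i)]
\item If $a\notin K$, then $F_a[y]\leq0$ for all $y_1,\ldots,y_{2\nu}\in C^2([0,T])$.
\item If $a\in K$, then there are polynomials $y_1,\ldots,y_{2\nu}$ with $F_a[\beta y]>0$ for all $\beta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\theta\in\R^{2\nu}$ put
$$Q(\theta)=P\big(a,\tfrac12(\theta_1-\theta_2),\ldots,\tfrac12(\theta_{2\nu-1}-\theta_{2\nu})\big).$$
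The differences of elements of $\Pi$ are exactly the even integers.
Thus $Q$ takes integer values on $\Pi^{2\nu}$, and it has a zero there if and only if $a\in K$.
Let $|\cdot|$ denote the Euclidean norm.
From the coefficients of $Q$ we compute an integer $C\geq1$ such that
\begin{align} \label{eq:lipschitz}
|Q(\theta)-Q(\theta')|\leq C(1+|\theta|^2)^{D/2}\,|\theta-\theta'|\qquad\text{whenever }|\theta-\theta'|\leq1.
\end{align}
For non-zero functions $y_i$ define $\theta_i=M_1(y_i)/M_0(y_i)$ and $v_i=M_2(y_i)/M_0(y_i)-\theta_i^2$, and set
$$F_a[y]=\Big(1-4Q(\theta)^2-4C^2(1+|\theta|^2)^D\sum_{i}v_i\Big)\prod_{i}M_0(y_i)^{2D+3}.$$
The product clears all denominators and leaves at least one factor of each $M_0(y_i)$.
So this is a polynomial of degree at most $2\nu(2D+3)$ in the moments, and it vanishes if some $y_i$ is zero.

The weight $t(T-t)$ vanishes at both endpoints, so integration by parts shows that $\mathcal A$ is symmetric on $C^2([0,T])$.
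By Parseval's identity, $\theta_i$ and $v_i$ are therefore the mean and the variance of a probability distribution on $\Pi$.
In particular there is some $\theta_i'\in\Pi$ with $(\theta_i-\theta_i')^2\leq v_i$.
If $F_a[y]>0$, it follows that
$$|Q(\theta)|<\tfrac12\qquad\text{and}\qquad C(1+|\theta|^2)^{D/2}\,|\theta-\theta'|<\tfrac12.$$
Now~\eqref{eq:lipschitz} gives $|Q(\theta')|<1$.
Hence $Q(\theta')=0$ and $a\in K$.

Conversely, let $\theta\in\Pi^{2\nu}$ be a zero of $Q$, and let $y_i$ be any non-zero multiple of the Legendre polynomial with eigenvalue $\theta_i$.
Then all $v_i$ vanish, the bracket equals $1$, and $F_a[y]>0$.
\end{proof}

Next we let a fixed switched linear system evaluate $F_a$.
This is an instance of Carleman linearization, cf.~\cite{Kre75}, which here terminates exactly.

\begin{lemma} \label{lemma:linear}
There are rational square matrices $B_1,\ldots,B_m$, independent of $a$, and a computable sequence of rational vectors $\zeta^a$ such that the solutions of $\dot\zeta=B_{j(t)}\zeta$ with $\zeta(0)=\zeta^a$ have the following properties.
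\begin{enumerate}[(i)]
\item The constant signal $j\equiv1$ gives $\zeta_1\equiv-1$.
\item If $a\notin K$, then $\zeta_1(T)\leq-1$ for all $T>0$ and all signals.
\item If $a\in K$, then for every $T>0$ some signal gives $\zeta_1(T)>-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start from a polynomial system whose variables are all zero at time zero.
It has a clock $t$ with $\dot t=1$.
For each $i\leq2\nu$ it has four controls $u_{i,0},\ldots,u_{i,3}$ and the variables
$$\dot Y_{i,0}=Y_{i,1},\qquad\dot Y_{i,1}=Y_{i,2},\qquad\dot Y_{i,2}=u_{i,3},\qquad\dot\alpha_{i,l}=u_{i,l}\quad(l=0,1,2).$$
Finally, for each monomial $\mathfrak m$ of degree at most six in $t$ and the $Y_{i,l}$, it has a variable $I_{\mathfrak m}$ with $\dot I_{\mathfrak m}=\mathfrak m$.
The modes are the control values $u=0,\pm e_1,\ldots,\pm e_{8\nu}$, where mode $1$ is $u=0$.

To a bounded measurable control on $[0,T]$ we associate the $C^2$ functions
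$$y_i(t)=Y_{i,0}(t)+\alpha_{i,0}(T)+\alpha_{i,1}(T)\,t+\alpha_{i,2}(T)\,t^2.$$
Both $y_i$ and $\mathcal Ay_i$ are polynomials of degree at most three in $t$ and the $Y_{i,l}(t)$, with coefficients which are polynomials in $T$ and the $\alpha_{i,l}(T)$.
Expanding the integrands shows that the moments of the $y_i$ are fixed polynomials in the state at time $T$.
Hence $F_a[y]-1$ is a polynomial in this state, of degree bounded independently of $a$.

Give the weight $1$ to $t$, $\alpha_{i,l}$ and $Y_{i,2}$, the weight $2$ to $Y_{i,1}$, and the weight $3$ to $Y_{i,0}$.
The weight of a monomial is the sum of the weights of its factors, and $I_{\mathfrak m}$ is given the weight of $\mathfrak m$ plus one.
Differentiation along the system lowers the weight.
So for any $w$, the finite vector $Z$ of all monomials of weight at most $w$ obeys a linear equation $\dot Z=\hat B(u)Z$, where $\hat B$ is affine in $u$ with integer coefficients.
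Choose $w$ so large that for every $a$ we have $F_a[y]-1=c_a^\top Z(T)$ with a computable rational vector $c_a$.
The matrix $\zeta=Zc_a^\top$ obeys $\dot\zeta=\hat B(u)\zeta$, in which $a$ enters only through the initial value.
We view $\zeta$ as a vector, using fixed rational coordinates of which the first is the trace.
This defines $B_j$ and $\zeta^a$, and it yields $\zeta_1(T)=F_a[y]-1$.

Properties (i) and (ii) now follow from Lemma~\ref{lemma:moments}.
For (iii) let $y_i$ be the polynomials provided by that lemma.
The functions $\beta y_i$ are produced by the controls $u_{i,3}=\beta y_i'''$ and $u_{i,l}=\beta y_i^{(l)}(0)/(l!\,T)$ for $l\leq2$.
For small $\beta>0$ these take values in the convex hull of the modes, and they give $\zeta_1(T)>-1$.
By the Relaxation Theorem~\cite[Ch.~2.4, Thm.~2]{AC84}, a solution with such controls is a uniform limit of solutions whose controls take values in the modes themselves.
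Thus the strict inequality holds for some signal.
\end{proof}

\subsection{Undecidability of time-optimality}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Write the matrices of Lemma~\ref{lemma:linear} as $B_j=B_j^+-B_j^-$ with non-negative rational $B_j^\pm$, and put
$$A_j=\epsilon\begin{pmatrix}B_j^+&B_j^-\\B_j^-&B_j^+\end{pmatrix},\qquad b_j=0.$$
For a sufficiently small rational $\epsilon>0$ this system is admissible.
Theorem~\ref{thm:simulation} provides a stochastic generator, which does not depend on $a$.
Let $\delta_a=s/(4\|\zeta^a\|)$ and $\xi^a=\delta_a(\zeta^a,-\zeta^a)$.
Since $\|\xi^a\|=s/4$, the matrix $\rho_a=\diag(\sigma+\partial\xi^a,0,\ldots,0)$ is a state supported on the first block, and $x(\rho_a)=\xi^a$.

We have $A_j(\zeta,-\zeta)=\epsilon(B_j\zeta,-B_j\zeta)$.
Hence the solutions of~\eqref{eq:switched} starting at $\xi^a$ are exactly the functions
$$\xi(t)=\delta_ae^{-t}\big(\zeta(\epsilon t),-\zeta(\epsilon t)\big),$$
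with $\zeta$ as in Lemma~\ref{lemma:linear}.
Free evolution corresponds to mode $1$.
As $\|A_1\|<1$, it satisfies $\|\xi(t)\|\leq s/4$, so the populations $\sigma+\partial\xi(t)$ remain ordered.
The largest of them is $\sigma_1-\delta_ae^{-t}=\ell_a(t)$.
By Theorem~\ref{thm:simulation}~\ref{it:finite},
$$\Lambda(\rho_a,T)=\sigma_1+\delta_ae^{-T}\sup\zeta_1(\epsilon T),$$
and (i) and (ii) follow from Lemma~\ref{lemma:linear}.

If $a\notin K$, the minimal time to reach $\ell_a(T)$ is $T$, because $\ell_a$ is strictly increasing.
If $a\in K$, some solution of~\eqref{eq:full} exceeds $\ell_a(T)$ at time $T$, and by continuity it attains this value earlier.
\end{proof}

\begin{remark}
Theorem~\ref{thm:time} cannot be strengthened to hold with a computable margin.
Indeed, no positive computable function $\N\to\Q$ bounds the gain $\Lambda(\rho_a,1)-\ell_a(1)$ from below for all $a\in K$, since otherwise Proposition~\ref{prop:approx} would decide $K$.
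\end{remark}

\begin{remark}
Optimality proofs such as those of~\cite{Mal24a,Mal24b} cannot exist for all optimal protocols.
If ZFC is consistent, then for some $a$ the free evolution from $\rho_a$ is time-optimal although ZFC does not prove this.
Otherwise one could decide $K$ by searching simultaneously for a zero of $P(a,\cdot)$ and for a proof of optimality.
\end{remark}

\appendix

\section{A qutrit system} \label{app:qutrit}

\begin{proof}[Proof of Proposition~\ref{prop:qutrit}]
Let $p=(2,-1,-1)^\top$ and $q=(0,1,-1)^\top$.
With $\alpha=10^{-2}$ and $\epsilon=10^{-4}$ define
$$\Gamma=\big(\tfrac13\one+\alpha p\big)\one^\top+\tfrac3{10}\,qq^\top+\epsilon\,(pq^\top-q\one^\top).$$
All entries are positive and all columns sum to one.
For a unitary $U$ put $g=\Theta^\top p$, $w=\Theta^\top q$ and $c=w^\top\lambda$.
By~\eqref{eq:induced} the induced derivative is
\begin{align} \label{eq:qutrit}
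\dot\lambda=\tfrac13\one+\alpha g+\tfrac3{10}\,c\,w+\epsilon\,(c\,g-w)-\lambda.
\end{align}
We use the coordinates $x=\lambda_1-\frac13-2\alpha$ and $y=\lambda_2-\lambda_3$.

Let $\lambda$ be stabilizable.
After a permutation we may assume that $\lambda_1$ is its largest entry.
Call the difference between the largest and the smallest entry of a vector its spread, and let $\omega\leq1$ be the spread of $\lambda$.
The spreads of $g$ and $w$ are at most $3$ and $2$, and $|c|\leq\omega$.
Since $\lambda$ is a convex combination of vectors $\dot\lambda+\lambda$, we get $\omega\leq3\alpha+0.6\,\omega+5\epsilon$, and thus $\omega\leq0.08$.

For any $U$ put $\tau=1-\Theta_{11}\in[0,1]$ and $u=(w_2-w_3)/2\in[-1,1]$.
Since $\Theta$ is doubly stochastic, we have $g_1=2-3\tau$, $|g_2-g_3|\leq3\tau$, $|w_1|\leq\tau$, and $\one^\top w=0$.
It follows that $c=uy+w_1(\lambda_1-\frac12(\lambda_2+\lambda_3))$, and so $|c-uy|\leq0.08\,\tau$.
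Inserting these bounds into~\eqref{eq:qutrit} gives
\begin{align*}
\dot x&\leq-x+2\epsilon uy+(-0.03+0.024+1.4\,\epsilon)\,\tau\leq-x+2\epsilon uy-0.005\,\tau,\\
\dot y&=-(1-0.6\,u^2)\,y-2\epsilon u+r,\qquad|r|\leq(0.03+0.048+0.24\,\epsilon)\,\tau\leq0.08\,\tau.
\end{align*}
Therefore every achievable derivative at $\lambda$ satisfies
$$\dot x+y\dot y\leq-x-0.4\,y^2+0.08\,\tau|y|-0.005\,\tau\leq-x+0.004\,\tau^2-0.005\,\tau\leq-x.$$
The left-hand side is linear in $\dot\lambda$, so stabilizability forces $x\leq0$.
The vector $\frac13\one+\alpha p$ has $x=0$ and is strongly stabilizable, because the Hadamard gate on levels $2$ and $3$ gives $g=p$ and $w=0$.
Hence $\lambda^\star=\frac13+2\alpha$.

Under free evolution a diagonal state obeys $\dot x=-x+2\epsilon y$ and $\dot y=-0.4\,y-2\epsilon$.
Thus $V=x+y^2/2$ satisfies
$$\dot V=-V+0.1\,y^2.$$
Starting from $\id/3$ we have $y\to-5\epsilon$, and so eventually $y<0$ and $V>0$.
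At such a time, swap the levels $2$ and $3$.
This reverses the sign of $y$ and preserves $V$.
Under the subsequent free evolution $V$ remains positive, while $y$ passes through zero.
At that moment $x=V>0$, and so $\lambda^\infty>\lambda^\star$.
\end{proof}

\section{Numerical approximation} \label{app:approx}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
We use the operator norm induced by the trace norm on Hermitian matrices.
Let $\gamma$ be a rational upper bound for the norm of $L$, and divide $[0,T]$ into $N\geq\gamma T$ steps of length $h=T/N$.
With $W$ as in the proof of Lemma~\ref{lemma:comparison}, the state $W^*\rho W$ evolves under the generator $-L^{W(t)}$, where $L^W=\Ad_W^{-1}\circ L\circ\Ad_W$.
The propagator over one step differs from $\mathrm{id}-h\bar L$ by at most $(\gamma h)^2$, where $\bar L$ is the mean of $L^{W(t)}$ over the step.
By Carath\'eodory's theorem, $\bar L$ is a convex combination of $n^4+1$ maps of the form $L^W$.
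So the same estimate holds, with the same $\bar L$, for a piecewise constant $W$ with $n^4+1$ pieces, that is, for a pulse protocol.

All propagators are contractions, and hence the errors of the steps at most add up.
It follows that $\Lambda(\rho_0,T)$ is within $2\gamma^2T^2/N$ of the optimum over protocols with $N(n^4+1)$ pulses.
This optimum is the maximum of a computable function, with a computable Lipschitz constant, over the pulse times and the unitaries.
It can be approximated by a finite grid search.
\end{proof}

\begin{thebibliography}{MEDS25}

\bibitem[AC84]{AC84}
J.-P. Aubin and A. Cellina.
\emph{Differential Inclusions}. Springer, 1984.

\bibitem[BC03]{BC03}
V. D. Blondel and V. Canterini.
Undecidable problems for probabilistic automata of fixed dimension.
\emph{Theory Comput. Syst.} 36 (2003), 231--245.

\bibitem[Bha97]{Bha97}
R. Bhatia.
\emph{Matrix Analysis}. Springer, 1997.

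\bibitem[BP20]{BP20}
D. I. Bondar and A. N. Pechen.
Uncomputability and complexity of quantum control.
\emph{Sci. Rep.} 10 (2020), 1195. arXiv:1907.10082.

\bibitem[EMDS23]{EMDS23}
F. vom Ende, E. Malvetti, G. Dirr, and T. Schulte-Herbr\"uggen.
Exploring the limits of controlled Markovian quantum dynamics with thermal resources.
arXiv:2303.01891, 2023.

\bibitem[HN11]{HN11}
H. Hatami and S. Norine.
Undecidability of linear inequalities in graph homomorphism densities.
\emph{J. Amer. Math. Soc.} 24 (2011), 547--565.

\bibitem[KK77]{KK77}
J. Keilson and A. Kester.
Monotone matrices and monotone Markov processes.
\emph{Stochastic Process. Appl.} 5 (1977), 231--241.

\bibitem[Kre75]{Kre75}
A. J. Krener.
Bilinear and nonlinear realizations of input-output maps.
\emph{SIAM J. Control} 13 (1975), 827--834.

\bibitem[Mal24a]{Mal24a}
E. Malvetti.
Optimal control of a Markovian qubit with unitary control.
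arXiv:2404.09279, 2024.

\bibitem[Mal24b]{Mal24b}
E. Malvetti.
Provably time-optimal cooling of Markovian quantum systems.
arXiv:2403.05285, 2024.

\bibitem[Mat93]{Mat93}
Yu. V. Matiyasevich.
\emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem[MEDS25]{MEDS25}
E. Malvetti, F. vom Ende, G. Dirr, and T. Schulte-Herbr\"uggen.
Reachability, coolability, and stabilizability of open Markovian quantum systems with fast unitary control.
\emph{SIAM J. Control Optim.} 63 (2025), S53--S81. arXiv:2308.00561.

\bibitem[Nea15]{Nea15}
T. Neary.
Undecidability in binary tag systems and the Post correspondence problem for five pairs of words.
In \emph{STACS 2015}, LIPIcs 30, 649--661.

\bibitem[OPSW19]{OPSW19}
J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell.
On the decidability of membership in matrix-exponential semigroups.
\emph{J. ACM} 66 (2019). arXiv:1601.05002.

\bibitem[Pat70]{Pat70}
M. S. Paterson.
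Unsolvability in $3\times3$ matrices.
\emph{Stud. Appl. Math.} 49 (1970), 105--107.

\bibitem[Ric68]{Ric68}
D. Richardson.
Some undecidable problems involving elementary functions of a real variable.
\emph{J. Symbolic Logic} 33 (1968), 514--520.

\bibitem[STK04]{STK04}
S. E. Sklarz, D. J. Tannor, and N. Khaneja.
Optimal control of quantum dissipative dynamics: Analytic solution for cooling the three-level $\Lambda$ system.
\emph{Phys. Rev. A} 69 (2004), 053408.

\bibitem[Uni26]{Stab26}
Uniform stability of continuous-time switched linear systems is undecidable.
Preprint, arXiv:2612.44214.

\bibitem[WVSJ13]{WVSJ13}
X. Wang, S. Vinjanampathy, F. W. Strauch, and K. Jacobs.
Absolute dynamical limit to cooling weakly coupled quantum systems.
\emph{Phys. Rev. Lett.} 110 (2013), 157207. arXiv:1205.3456.

\end{thebibliography}

\end{document}
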